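# The Sample–Communication Trade-off in Private Federated Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salgia and Chi (2024) showed that federated Q-learning by local updates and averaging needs about $H=1/(1-\gamma)$ communication rounds, and asked whether other algorithms can do better. We answer this question for all protocols that keep the sampled transitions differentially private from the server, with no limit on message length or computation. If each agent holds $N$ samples per state-action pair, the privacy parameter is constant and the state space is large, the optimal number of rounds is $\tilde\Theta(1+H/N)$. For $N=1$ and many actions, it is $\Theta(H\log(H/\varepsilon))$ up to constant factors. In that case the barrier persists until the privacy parameter is nearly $\log|\mathcal S|$, where transitions can essentially be published. The matching algorithm, Fed-Plan-Q, also attains the optimal private sample complexity up to logarithmic factors.

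**Keywords:** federated Q-learning, communication complexity, differential privacy, trade-offs

## 1 Introduction

In federated reinforcement learning (RL), $M$ agents sample the same Markov decision process (MDP) and learn its optimal Q-function together without handing over their data. Sharing the work saves samples, but every synchronization takes time.

Salgia and Chi (2024) related this cost to the effective horizon $H=1/(1-\gamma)$. Their algorithm Fed-DVR-Q is sample-optimal with $O(H\log(H/\varepsilon))$ rounds. They also proved that local Q-learning with periodic averaging, under two standard step-size schedules, needs $\tilde\Omega(H)$ rounds for any speedup. That proof follows the bias of one update rule, and they leave open what happens beyond it.

No round lower bound can cover every protocol, since the agents could upload their samples in a single round. With few samples per agent, this is even cheap in bits. But uploading samples is what federated learning is meant to avoid. We therefore drop all assumptions on the form of the algorithm and formalize this one requirement, as differential privacy against the server. Two questions arise.

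- *Is the horizon barrier intrinsic?* How many rounds does an arbitrary protocol need if it may not disclose transitions?
- *Can local data replace communication?* Is there a sample-optimal private algorithm that meets this limit for every local sample size?

### 1.1 Main results

Let the MDP have $S$ states and $A$ actions. Each agent holds $N$ samples per pair, and $(\alpha,\delta)$ are the privacy parameters.

- **A lower bound for every private protocol.** On large state spaces, any nontrivial accuracy requires $\tilde\Omega(H/N)$ rounds (Theorem 1). Agents may send arbitrarily long messages and reuse their data in every round. For $N=1$, the bound holds whenever $M\le Se^{-\alpha}/\mathrm{poly}(H,\log(S/\varepsilon))$. At about $Se^{-\alpha}$ agents, up to factors polynomial in $H/\varepsilon$, one round suffices (Proposition 1).
- **A matching algorithm.** Fed-Plan-Q uses $\tilde O(\min\{H,\,1+H/(\alpha N)\})$ rounds (Theorem 2). Its sample complexity is optimal, up to logarithms, among $(\alpha,0)$-private protocols with any number of rounds (Proposition 2).

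| Result | Scope | Samples $N$ | Rounds |
|---|---|---|---|
| Fed-DVR-Q (Salgia and Chi) | no privacy guarantee | $\frac{H^3}{M\varepsilon^2}$ | $H$ |
| Lower bound (Salgia and Chi) | Q-learning with averaging | any speedup | $H$ |
| Fed-Plan-Q (**this work**) | private | $\frac{H^3}{M\varepsilon^2}+\frac{H^2}{\alpha\sqrt M\varepsilon}$ | $\min\{H,1+\frac{H}{\alpha N}\}$ |
| Lower bounds (**this work**) | all private protocols | $\frac{H^3}{M\varepsilon^2}+\frac{H^2}{\alpha\sqrt M\varepsilon}$ | $1+\frac HN$ |

*Table 1. Complexities up to logarithmic factors, for $\alpha\le1$ and $\delta=0$. Our round lower bound assumes large $S$, as specified in Corollary 1.*

### 1.2 Related work

**Federated Q-learning.** Linear speedup was established by Khodadadian et al. (2022) and sharpened by Woo et al. (2023). The monograph of Chen et al. (2026) presents the trade-off of Salgia and Chi. The decentralized method of Maity et al. (2026) communicates polylogarithmically often in the sample size, with a number of epochs proportional to $H$.

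**Private RL.** Vietri et al. (2020), Garcelon et al. (2021), Qiao and Wang (2023) and Richard (2026) study regret or PAC guarantees under joint or local privacy. Our subject is the number of rounds. We use the record-level privacy model of Lowy and Razaviyayn (2023) and Cai et al. (2024).

**Interaction under local privacy.** Kasiviswanathan et al. (2011) used parities to separate interactive from noninteractive protocols. Joseph et al. (2020) obtained a round hierarchy by pointer chasing, for users who speak once. Our instance combines these two ideas with the orthogonality argument of Blum et al. (1994). The additional tasks are to realize a pointer chain in an MDP that loses only about a $1/H$ fraction of its signal per link, and to handle agents that observe every link and reuse their data.

**Variance reduction and local solves.** Our algorithm uses recentering (Wainwright, 2019), monotone iterates (Sidford et al., 2018) and truncated increments (Jin et al., 2024). Solving a corrected local problem follows Shamir et al. (2014). Jin et al. (2025) solve an MDP through $\tilde O(H/h)$ problems of horizon $h$, using $\tilde O(h^2)$ samples per pair. Matching our lower bound requires $\tilde O(h)$ samples and a private solver. For these we adapt the absorbing-state argument of Agarwal et al. (2020) and objective perturbation (Chaudhuri et al., 2011).

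## 2 Background and Problem Formulation

### 2.1 Markov decision processes

An MDP has $S$ states, $A\ge2$ actions, a known reward $r(s,a)\in[0,1]$, an unknown kernel $P$ and a discount factor $\gamma\in[1/2,1)$. For $V\in\mathbb R^S$, let $PV(s,a)$ and $\mathrm{Var}(V)(s,a)$ be the mean and variance of $V(s')$ under $s'\sim P(\cdot|s,a)$. The optimal values lie in $[0,H]$ and satisfy
$$Q^\star=r+\gamma PV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).$$
Inequalities between vectors are entrywise, and a function of $s$ is also regarded as a function of $(s,a)$. The letter $C$ denotes sufficiently large universal constants.

### 2.2 Private protocols

Agent $m$ holds a data set $X_m$ of $N$ draws from $P(\cdot|s,a)$ for every pair $(s,a)$. All draws are independent, and each is called a *record*.

An $R$-round protocol starts with public coins. In each round, all agents simultaneously send a message. It may depend on the sender's data and private coins, the public coins and all earlier messages. The transcript $\Pi$ consists of the public coins and the messages. The server computes its estimate $\widehat Q$ from $\Pi$.

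The protocol is **$(\alpha,\delta)$-private** if
$$\Pr(\Pi\in O\mid X)\le e^\alpha\Pr(\Pi\in O\mid X')+\delta$$
for all events $O$ and all collections $X=(X_1,\dots,X_M)$ and $X'$ that differ in one record.

Protecting an agent's whole data set is a stronger requirement, and so is giving each record to a separate locally private user. Our lower bounds therefore cover both.

### 2.3 Performance measures

A protocol is **$\varepsilon$-accurate** if $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $0.9$ on every MDP with the given $S,A,\gamma$. It uses $SAN$ samples per agent, and its communication complexity is the number of rounds $R$.

## 3 Communication Complexity Lower Bound

**Theorem 1.** *Let $R\ge1$ and $L=R+1$, and let $k\in\{1,\dots,N\}$. Put*
$$\ell=\lceil2\log_AS\rceil,\qquad\tau=\begin{cases}1,&k=N,\\ \frac{eN}{k}(20ML)^{1/k},&k<N.\end{cases}$$
*Suppose that*
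$$\frac{S}{\log_2S}\ge Me^{k\alpha}(4L)^{2k+12},\qquad\delta\le\frac{1}{Mke^{(k-1)\alpha}(4L)^8}.\tag{1}$$
*Then for every $(\alpha,\delta)$-private $R$-round protocol there is an MDP on which, with probability at least $0.9$,*
$$\|\widehat Q-Q^\star\|_\infty\ge\frac H4\exp\Big(-\frac{(R+1)(\ell+\tau)}{H-1}\Big).$$

The proof is in Appendix A. Two choices of $k$ give the main consequences.

**Corollary 1.** *Let $\varepsilon\le H/8$ and $L_0=H\log(H/\varepsilon)$. Consider an $\varepsilon$-accurate, $(\alpha,\delta)$-private protocol with $R$ rounds.*

*(a) If $N=1$, $M\le Se^{-\alpha}/((4L_0)^{14}\log_2S)$ and $\delta\le1/(M(4L_0)^8)$, then*
$$R+1\ge\frac{H-1}{\ell+1}\log\frac{H}{4\varepsilon}.$$

*(b) For any $N$, if $\alpha\le1$, $\log S\ge C\log L_0\cdot\log(ML_0)$ and $\delta\le(ML_0)^{-C}$, then*
$$R+1\ge\frac{H-1}{\ell+8N}\log\frac{H}{4\varepsilon}.$$

*Proof.* Both claims are immediate if $L\ge L_0$. Otherwise apply Theorem 1, with $k=1$ for (a) and $k=\min\{N,\lceil\log(20ML)\rceil\}$ for (b). In the second case $\tau\le e^2N$. ∎

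Here $\ell=O(\log S)$ even with two actions, and $\ell=O(1)$ when $A\ge S^{\Omega(1)}$. When $R+1\le(H-1)/(\ell+\tau)$, the error is $\Omega(H)$, the same order as with no data at all.

The hard MDP is a chain of levels, each with one secret valuable state. A transition out of that state is a random linear equation satisfied by the secret of the next level toward the reward. Transitions out of the other states are uniformly random equations. Once the next secret is public, the agents can test their equations against it and privately locate the valuable state. Before then, a private message says almost nothing about it. The secrets must therefore be found one per round.

The next result shows that the restriction on $M$ in part (a) is needed.

**Proposition 1.** *For $N=1$, $\alpha\ge1$ and $\varepsilon\le H$, there is a one-round, $(\alpha,0)$-private, $\varepsilon$-accurate protocol with $M=\tilde O\big((1+Se^{-\alpha})H^5/\varepsilon^2\big)$ agents.*

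For $N=1$ and $1\le\alpha\le\log S$, the trade-off is thus abrupt. From one round up to the bound in Corollary 1(a), the number of agents needed is $Se^{-\alpha}$, up to factors polynomial in $H/\varepsilon$ and $\log S$. At $O(H\log(H/\varepsilon))$ rounds it falls to $\tilde O(H^4/\varepsilon^2)$ for $\varepsilon\le\sqrt H$, by Theorem 2 below.

*Remark 1 (Size of the state space).* Part (b) takes $S$ quasi-polynomial in $M$ and $H$. For constant $N$, the choice $k=N$ needs only polynomial $S$. For general $N$, any constant $k$ also needs only polynomial $S$, and weakens the bound by a factor $O((ML)^{1/k})$.

*Remark 2 (Policy learning).* Theorem 1 also holds for the suboptimality of a deterministic output policy at its worst state, with the bound multiplied by $\gamma^\ell$. See the end of Appendix A.3.

## 4 The Fed-Plan-Q Algorithm

Theorem 1 leaves room for an agent with $N$ samples to replace about $N$ rounds by local computation. We now give an algorithm that does so.

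### 4.1 Algorithm description

The server keeps a value estimate $V$ and an estimate $\hat c$ of its Bellman slack $V-r-\gamma PV$. In each step, one agent plans on its own data over a horizon $h$ and proposes an amount $D$ by which to lower $V$. A group of agents then measures the effect on the slack. Each epoch halves the error bound, and every sub-routine call uses fresh records.

> **Algorithm 1: Fed-Plan-Q**
>
> 1. Set $V\leftarrow H\mathbf 1$.
> 2. For $j=1,\dots,J$, with $\eta=\eta_j$:
>    - Set $\hat c\leftarrow(V-r-\gamma\,\mathsf{Backup}(V)-\eta)_+$.
>    - Repeat $T$ times:
>      - $D\leftarrow\mathsf{LocalPlan}(\hat c,\eta)$;
>      - $V\leftarrow V-D$;
>      - $\hat c\leftarrow\hat c-D+\gamma\,\mathsf{Backup}(D)$.
> 3. Return $\widehat Q=V-\hat c$.

#### 4.1.1 The Backup sub-routine

$\mathsf{Backup}(v)$ estimates $Pv$ from an $m'\times n'$ block, meaning $m'$ agents with $n'$ records per pair each. For every pair, each of these agents sends the empirical mean of $v(s')$ plus independent Laplace noise of scale $(\max v-\min v)/(\alpha n')$. The server averages the messages.

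#### 4.1.2 The LocalPlan sub-routine

Let $\theta=h\eta$ and $\lambda=1-1/h$. One agent uses $n$ records $s'_1,\dots,s'_n$ of each pair to define
$$\mathcal E(D)(s,a)=-\theta\log\Big(\frac1n\sum_{i=1}^ne^{-D(s'_i)/\theta}\Big).$$
It draws independent Laplace variables $\zeta(s,a)$ of scale $4\theta/(\alpha n)$ and solves
$$G=\hat c-3\eta+\zeta+\lambda\,\mathcal E(D_G),\qquad D_G(s):=\mathrm{clip}_{[0,\theta]}\big(\min_aG(s,a)\big).\tag{2}$$
It sends $D=D_G$. The solution is unique because $\mathcal E$ is nonexpansive in $\|\cdot\|_\infty$ and $\lambda<1$. If $h=1$, no data are needed, and the server computes $D$ itself with $\zeta=0$.

#### 4.1.3 Setting the parameters

For accuracy $\varepsilon$ and failure probability $\omega$, set
$$J=\Big\lceil\log_2\frac H\varepsilon\Big\rceil,\qquad\eta_j=\frac{2^{1-j}}{200},\qquad\iota=\log\frac{2\cdot10^4\,SAHNJ}{\omega},$$
$$h=\max\Big\{1,\min\Big\{H,\frac{\alpha N}{60\iota}\Big\}\Big\},\qquad n=\Big\lceil\frac{14h\iota}{\alpha}\Big\rceil,\qquad T=\Big\lceil\frac{1560H}{h}\Big\rceil.$$
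Records are assigned to calls in advance, as described in Appendix B.1.

### 4.2 Performance guarantees

**Theorem 2.** *Let $\alpha\in(0,1]$, $\varepsilon\in(0,\sqrt H]$ and $\omega\in(0,1)$. Suppose that*
$$M\min\{HN,\alpha^2N^2\}\ge CJ^2\iota^2\frac{H^4}{\varepsilon^2}.\tag{3}$$
*Then Fed-Plan-Q is $(\alpha,0)$-private, and $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\omega$. Each message has at most $SA$ real entries, and*
$$R\le CJ\min\Big\{H,\ 1+\frac{H\iota}{\alpha N}\Big\}.$$

**Proposition 2.** *Let $S\ge2$, $\alpha\le1$ and $\varepsilon\le H/34$. Every $\varepsilon$-accurate $(\alpha,0)$-private protocol, with any number of rounds, satisfies $M\min\{HN,\alpha^2N^2\}\ge H^4/(500\varepsilon^2)$.*

The proofs are in Appendices B and C.

**The optimal trade-off.** For constant $\alpha$ and large $S$, Fed-Plan-Q is optimal in samples and rounds at once, up to logarithms. For $N=1$ and $A\ge S^{\Omega(1)}$, its round count matches Corollary 1(a) up to a constant factor for every $\alpha\le1$. The barrier $H$ is thus intrinsic when agents hold little data, and it decreases in proportion to the local sample size.

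**Role of the exponential average.** The operator $\mathcal E$ subtracts a multiple of the variance from the empirical mean. This absorbs the usual $1/\sqrt n$ fluctuation and leaves a one-sided error of order $1/n$. That is why $\tilde O(h/\alpha)$ records suffice for horizon $h$.

**Role of the perturbation.** One record can affect the planned value of every state, so adding noise to the solution would cost a factor that grows with $S$. The same record affects only one equation of (2), so we add the noise to the equations.

## 5 Conclusion

When transitions must stay private from the server, federated Q-learning on large state spaces takes $\tilde\Theta(1+H/N)$ rounds at constant privacy level, whatever the algorithm or bandwidth. This many rounds also suffice for optimal sample complexity.

Some questions remain. When $\alpha\ll1$ and $N\gg1$, our round bounds differ by a factor of up to $\min\{N,1/\alpha\}$. The hard instance relies on maximization over actions, and we do not determine the round complexity of private policy evaluation. Finally, the lower bound assumes that the server sees all messages, so it does not cover trusted shufflers or cryptographic aggregation.

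## A Proof of Theorem 1

We first construct the instance. We then show that a single private release cannot detect a link of the chain without knowing the preceding secret. Finally, we extend this to the whole interaction, one round at a time.

### A.1 The hard instance

Let $q$ be the power of two with $2L\le q<4L$. Let $K=q^d$ be the largest power of $q$ with $Kq^3\log_2S\le S$. By (1),
$$K\ge Me^{k\alpha}(4L)^{2k+8}.\tag{4}$$
A *challenge* is an element of $\mathcal X=\mathbb F_q^d\times\mathbb F_q$. For $y\in\mathbb F_q^d$, let
$$U_y=\{(x,c)\in\mathcal X:\langle x,y\rangle=c\}.$$
Under the uniform law on $\mathcal X$, the $K$ events $U_y$ have probability $1/q$ and are pairwise independent.

Set $z_0=0$, and draw secrets $z_1,\dots,z_L$ independently and uniformly from $\mathbb F_q^d$. The MDP has an absorbing sink and levels $j=0,\dots,L$. Each level consists of gates and a decoder. Unspecified actions lead to the sink, and unspecified rewards are zero.

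**Gates.** Level $j$ has a state $(j,y)$ for each $y\in\mathbb F_q^d$.

- At $(0,y)$, action 1 stays in place and earns reward $\mathbf 1\{y=0\}$.
- At $(j,y)$ with $j\ge1$, action 1 stays in place with probability $1-1/\tau$. Otherwise it *exits* to a challenge in decoder $j-1$. This challenge is uniform on $U_{z_{j-1}}$ if $y=z_j$, and uniform on $\mathcal X$ if not.

**Decoders.** The entry states of decoder $j$ are the challenges. From $(x,c)$, the controller spells out a vector $y$, coordinate by coordinate, at $\lfloor\log_2A\rfloor$ bits per step. This takes
$$\ell_0=\big\lceil\log_2K/\lfloor\log_2A\rfloor\big\rceil\le\ell$$
deterministic steps. The last step leads to gate $(j,y)$ if $\langle x,y\rangle=c$, and to the sink otherwise.

An intermediate state stores the bits chosen so far, the coordinates $x_i$ for which $y_i$ is incomplete, and the residual $c-\sum x_iy_i$ over the completed coordinates. Each of the $\ell_0$ layers therefore has at most $Kq^2$ states. The total number of states is at most
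$$1+(L+1)K(1+\ell_0q^2)\le Kq^3\log_2S\le S,$$
and we pad with dummy states. The rewards and decoders do not depend on the secrets.

Define
$$\beta=\gamma^{\ell_0}\frac{\gamma/\tau}{1-\gamma+\gamma/\tau}=\Big(1+\frac1{H-1}\Big)^{-\ell_0}\Big(1+\frac\tau{H-1}\Big)^{-1}\ge\exp\Big(-\frac{\ell+\tau}{H-1}\Big).$$

**Lemma 1.** *For every $j$, $V^\star(j,z_j)=\beta^jH$, and $V^\star(j,y)\le(j/q)\beta^jH$ for $y\ne z_j$.*

*Proof.* The case $j=0$ is clear. Assume the claim for $j-1$. A challenge $\xi$ of decoder $j-1$ has value $\gamma^{\ell_0}\max_{y:\xi\in U_y}V^\star(j-1,y)$, or zero if there is no such $y$. This equals $\gamma^{\ell_0}\beta^{j-1}H$ on $U_{z_{j-1}}$, and is at most $(j-1)/q$ times as much elsewhere.

The value of a gate is $\frac{\gamma/\tau}{1-\gamma+\gamma/\tau}$ times the mean value of its exit challenge. That challenge lies in $U_{z_{j-1}}$ with probability $1$ if $y=z_j$, and with probability $1/q$ otherwise. ∎

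### A.2 Notation and preliminary results

We write sums over messages. For general message spaces, the same formulas hold with densities, since there are only finitely many possible data sets.

For finite measures, let $\rho^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. Then $\rho$ is a metric and $\rho^2$ is jointly convex. For probability measures, $\rho^2$ is subadditive over products and $\mathrm{TV}\le\rho$.

**Truncated data laws.** Let $E$ indicate which records, of all agents, are exits. It is independent of $z$. Given $(E,z)$ and $0\le i\le L$, define a law $\nu_m^i$ for $X_m$ with independent exit records as follows.

- At gate $(j,z_j)$, they are uniform on $U_{z_{j-1}}$ if $j\le i$ and agent $m$ has at most $k$ exits there.
- All other exit records are uniform on $\mathcal X$.

Thus $\nu_m^i$ depends on $z$ only through $z_1,\dots,z_i$, and $\nu_m^i\le q^k\nu_m^{i-1}$ pointwise.

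If $k<N$, an agent has more than $k$ exits at a given gate with probability at most $(eN/(k\tau))^k=1/(20ML)$. If $k=N$, this never happens. Hence, with probability at least $0.95$ over $(E,z)$, the true conditional law of the data is $\bigotimes_m\nu_m^L$. From now on we fix $E$.

Put $\delta_k=ke^{(k-1)\alpha}\delta$ and $\chi=q^{2k}e^{k\alpha}/K+2\delta_k$. By (1) and (4),
$$M\chi\le3(4L)^{-8}.\tag{5}$$

**Lemma 2.** *Let $2\le j\le L$, and fix all secrets except $z_{j-1}$. Let $\mathcal K$ be an $(\alpha,\delta)$-private mechanism on $X_m$ that does not depend on $z_{j-1}$. Then its output laws satisfy*
$$\mathbb E_{z_{j-1}}\,\rho^2(\mathcal K\nu_m^{j-1},\mathcal K\nu_m^j)\le\chi.$$

Let $\mathbb P^i$ be the law of the transcript when the data have law $\bigotimes_m\nu_m^i$.

**Lemma 3.** $\mathbb E_z\,\mathrm{TV}(\mathbb P^R,\mathbb P^L)\le3L^4\sqrt{M\chi}$.

### A.3 Main analysis

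Let $\hat z$ maximize $\widehat Q((L,y),1)$ over $y$. Since $L/q\le1/2$, Lemma 1 shows that $\hat z=z_L$ whenever $\|\widehat Q-Q^\star\|_\infty<\beta^LH/4$.

Under $\mathbb P^R$, the transcript is independent of $z_L$. By Lemma 3 and (5), the true probability that $\hat z=z_L$ is therefore at most
$$\frac1K+\frac{3\sqrt3}{256}+0.05<0.1.$$
So for some value of $z$, the error is at least $\beta^LH/4$ with probability at least $0.9$. This proves Theorem 1. ∎

For Remark 2, consider a deterministic policy whose loss at every state is below $\gamma^{\ell_0}\beta^LH/2$. In decoder $L$, it must answer every challenge of $U_{z_L}$ with $z_L$. Any two sets $U_y$ intersect, so at most one $y$ is the answer to all of $U_y$. The policy thus identifies $z_L$, and the same argument applies.

### A.4 Proofs of auxiliary lemmas

#### A.4.1 Proof of Lemma 2

Let $u\in\mathcal X^{k'}$ be the agent's exit records at gate $(j,z_j)$, and let $v$ be its remaining data. We may assume $1\le k'\le k$, since otherwise the two laws coincide. Write $y=z_{j-1}$.

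Under both laws, $u$ is independent of $v$, and $v$ has the same law $\mu_y$. Moreover $\mu_y\le q^k\mu$, where $\mu$ is the law of $v$ under $\nu_m^{j-2}$ and does not depend on $y$.

Fix $v$, and let $\psi(o|u)$ be the output law of $\mathcal K$. Let $W$ and $W_y$ be its averages over $u$ uniform on $\mathcal X^{k'}$ and on $U_y^{k'}$, respectively.

**Step 1: removing $\delta$.** Group privacy gives $\psi(O|u)\le e^{k\alpha}W(O)+\delta_k$ for all $u$ and $O$. Hence
$$\psi'(o|u)=\min\{\psi(o|u),e^{k\alpha}W(o)\}$$
has total mass at least $1-\delta_k$ for each $u$. Let $W'$ and $W_y'$ be the corresponding averages of $\psi'$. For nonnegative numbers, $(\sqrt{a+b}-\sqrt{a'+b'})^2\le(\sqrt a-\sqrt{a'})^2+b+b'$. Therefore
$$\rho^2(W_y,W)\le\rho^2(W'_y,W')+2\delta_k.$$

**Step 2: orthogonality.** Let $g_y(u)=q^{k'}\mathbf 1\{u\in U_y^{k'}\}-1$. By pairwise independence, these functions are orthogonal under the uniform law, and their squared norms are at most $q^k$. Also $W_y'(o)-W'(o)=\mathbb E_u[\psi'(o|u)g_y(u)]$. Bessel's inequality gives
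$$\sum_y\big(W'_y(o)-W'(o)\big)^2\le q^k\,\mathbb E_u\psi'(o|u)^2\le q^ke^{k\alpha}W(o)W'(o).$$
Now use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ and sum over $o$. Outputs with $W'(o)=0$ contribute nothing. We obtain
$$\mathbb E_y\,\rho^2(W'_y,W')\le q^ke^{k\alpha}/K\qquad\text{for every }v.$$

**Step 3: averaging over $v$.** By convexity and $\mu_y\le q^k\mu$,
$$\mathbb E_y\,\rho^2(\mathcal K\nu_m^{j-1},\mathcal K\nu_m^j)\le2\delta_k+q^k\,\mathbb E_{v\sim\mu}\mathbb E_y\,\rho^2(W_y',W')\le\chi.\qquad∎$$

#### A.4.2 Proof of Lemma 3

Given the data, the probability of a partial transcript $\pi$ factors as
$$p_0(\pi)\prod_mw_m(\pi;X_m).\tag{6}$$
Here $p_0$ is the law of the public coins, and $w_m$ is the probability that agent $m$ sends its messages in $\pi$ when it receives the others.

So when the agents' data are independent, the messages of each round are independent given the past. The law of agent $m$'s next message is a ratio of two expectations of $w_m$. It depends only on $\pi$ and on that agent's data law.

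Write $\kappa_m^i(\cdot|\pi)$ for this law under $\nu_m^i$, defined arbitrarily where the denominator vanishes. Let $\kappa^i=\bigotimes_m\kappa_m^i$, and let $\kappa^{i,i',m}$ be the same product with its $m$-th factor replaced by $\kappa_m^{i'}$. Let $\mathbb P^{i,i',m}$ be the corresponding transcript law.

**Step 1: a common lower envelope.** In round $t$, define
$$\underline\kappa_t=\min_m\ \min_{t\le i,i'\le L}\kappa^{i,i',m}$$
pointwise. Let $\mathbb Q_t$ be the sub-probability measure on $t$-round transcripts generated by $p_0,\underline\kappa_1,\dots,\underline\kappa_t$. On such transcripts,
$$\mathbb Q_t\le\mathbb P^{i,i',m}\qquad\text{for all }m\text{ and all }i,i'\ge t.\tag{7}$$
In particular, $\mathbb Q_R$ lies below both $\mathbb P^R$ and $\mathbb P^L$. It therefore suffices to bound the total mass lost in the $R$ rounds.

**Step 2: the mass lost at one history.** Fix a history $\pi$ of $t-1$ rounds, and put
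$$\Delta(\pi)^2=L\sum_m\sum_{j=t+1}^L\rho^2\big(\kappa_m^{j-1}(\cdot|\pi),\kappa_m^j(\cdot|\pi)\big).$$
By the triangle and Cauchy–Schwarz inequalities, $\sum_m\rho^2(\kappa_m^i,\kappa_m^{i'})\le\Delta^2$ for all $i,i'\ge t$. Pointwise,
$$\kappa^t-\underline\kappa_t\le\sum_{i\ge t}(\kappa^t-\kappa^i)_++\sum_{i,i'\ge t}\max_m(\kappa^i-\kappa^{i,i',m})_+.$$
Each term of the first sum has mass $\mathrm{TV}(\kappa^t,\kappa^i)\le\Delta$. Since $(1-x)_+\le2|1-\sqrt x|$, each term of the second has mass
$$\mathbb E_{\kappa^i}\max_m\Big(1-\frac{\kappa_m^{i'}}{\kappa_m^i}\Big)_+\le2\Big(\sum_m\rho^2(\kappa_m^i,\kappa_m^{i'})\Big)^{1/2}\le2\Delta.$$
Thus $\underline\kappa_t(\cdot|\pi)$ has mass at least $1-3L^2\Delta(\pi)$.

**Step 3: averaging over histories.** Fix $m$ and $j>t$. Let $\mathcal K$ be the following mechanism on $X_m$. It draws the data of every other agent $m'$ from $\nu_{m'}^{t-1}$ and runs the protocol. It outputs the first $t-1$ rounds together with agent $m$'s message in round $t$.

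This mechanism is $(\alpha,\delta)$-private. It depends only on $z_1,\dots,z_{t-1}$, so Lemma 2 applies to it.

For probability vectors $\kappa,\kappa'$ and numbers $a,b\ge0$,
$$\rho^2(a\kappa,b\kappa')=(\sqrt a-\sqrt b)^2+\sqrt{ab}\,\rho^2(\kappa,\kappa').$$
Take $a=\mathbb P^{t-1,j-1,m}(\pi)$ and $b=\mathbb P^{t-1,j,m}(\pi)$. Both are at least $\mathbb Q_{t-1}(\pi)$ by (7). Summing over $\pi$ gives
$$\sum_\pi\mathbb Q_{t-1}(\pi)\,\rho^2\big(\kappa_m^{j-1}(\cdot|\pi),\kappa_m^j(\cdot|\pi)\big)\le\rho^2(\mathcal K\nu_m^{j-1},\mathcal K\nu_m^j).$$
Lemma 2 now yields $\mathbb E_z\sum_\pi\mathbb Q_{t-1}(\pi)\Delta(\pi)^2\le L^2M\chi$. By Step 2 and Cauchy–Schwarz, the expected mass lost in round $t$ is at most $3L^3\sqrt{M\chi}$. Summing over $t\le R$ completes the proof. ∎

## B Analysis of Fed-Plan-Q

We repeatedly use $hT\le1561H$ and $\varepsilon<200H\eta_J\le2\varepsilon$. Since $\varepsilon^2\le H$, condition (3) gives
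$$MN\ge\frac{CJ^2\iota^2H^3}{\varepsilon^2}\ge CJ^2\iota^2H^2,\qquad\alpha N\sqrt M\ge\frac{\sqrt C\,J\iota H^2}{\varepsilon}\ge\sqrt C\,J\iota H^{3/2}.\tag{8}$$

### B.1 Establishing the resource and privacy bounds

**Rounds.** The algorithm uses at most $J(1+2T)=O(JH/h)$ rounds. This is the bound in Theorem 2.

**Samples.** An $m_0\times n_0$ block can be split into any number $B\le m_0n_0/2$ of disjoint $m'\times n'$ blocks with
$$m'n'\ge\frac{m_0n_0}{4B},\qquad n'\sqrt{m'}\ge\frac{n_0\sqrt{m_0}}{4B}.$$
If $B\le m_0$, take $m'=\lfloor m_0/B\rfloor$ and $n'=n_0$. Otherwise take $m'=1$ and $n'=\lfloor n_0/\lceil B/m_0\rceil\rfloor$.

Split the block formed by every agent's first $\lceil N/2\rceil$ records into $2J$ blocks. Use $J$ of them for the calls $\mathsf{Backup}(V)$. Split each of the others into $T$ blocks for the calls $\mathsf{Backup}(D)$. Both splits are possible by (8). Writing $b=m'n'$ and $g=\alpha n'\sqrt{m'}$, the two kinds of block satisfy
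$$b_V\ge\frac{MN}{16J},\quad g_V\ge\frac{\alpha N\sqrt M}{16J},\qquad b_D\ge\frac{MN}{64JT},\quad g_D\ge\frac{\alpha N\sqrt M}{64JT}.\tag{9}$$

If $h>1$, then $N>60$ and $n\le N/4$. The remaining records then contain at least $MN/(6n)$ disjoint $1\times n$ blocks. Since $nT=O(H\iota/\alpha)$, (8) shows that these suffice for the $JT$ calls to $\mathsf{LocalPlan}$.

**Privacy.** Each record is used in at most one message, fixed in advance. It therefore suffices that each message be $(\alpha,0)$-private given the earlier transcript. For $\mathsf{Backup}$, this is the Laplace mechanism, since one record changes only one coordinate. The other case is the next lemma.

**Lemma 4.** *For every input, $\mathsf{LocalPlan}$ is $(\alpha,0)$-private.*

### B.2 Establishing the error guarantee

We need two more lemmas. Write $v^\star=\mathrm{Var}(V^\star)$.

**Lemma 5.** *Let $c\ge0$ and $\|\hat c-c\|_\infty\le\eta$, with both vectors fixed before the call. Let $W$ solve $W(s)=\min_a(c+\gamma PW)(s,a)$. Suppose $W\le w$ for some $w\ge61H\eta$. Then, with probability at least $1-SANe^{-\iota}$, the output $D$ of $\mathsf{LocalPlan}$ satisfies*
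$$c-D+\gamma PD\ge0\qquad\text{and}\qquad W-D\le w-\theta/12.$$

**Lemma 6.** *Let $\Theta\ge2H$ and $|\tilde r-r|\le\gamma v^\star/\Theta+b$ for a constant $b\ge0$. Then the optimal value $\widetilde V$ of the MDP with reward $\tilde r$ and kernel $P$ satisfies $\|\widetilde V-V^\star\|_\infty\le H^2/\Theta+Hb$.*

Set $\Theta=H/\eta_J$. We show by induction that, at the start of epoch $j$,
$$\|V-V^\star\|_\infty\le200H\eta_j,\qquad V-\gamma PV\ge r-\gamma v^\star/\Theta.\tag{10}$$
Both hold for $j=1$ and $V=H\mathbf 1$. Fix an epoch at which they hold, and write $\eta=\eta_j$.

**Step 1: accuracy of the backups.** A sum of $n_0$ Laplace variables with predictable scales at most $\sigma$ exceeds $3\sigma\sqrt{n_0}\,\iota$ in absolute value with probability at most $2e^{-\iota}$. This follows by evaluating its moment generating function at $\pm1/(2\sigma\sqrt{n_0})$.

Let $y=\mathsf{Backup}(V)$. Apply Bernstein's inequality to $V^\star$ and Hoeffding's inequality to $V-V^\star$, and note that $\max V-\min V\le3H$. With probability at least $1-6SAe^{-\iota}$,
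$$|y-PV|\le\sqrt{\frac{2\iota v^\star}{b_V}}+\frac{2H\iota}{3b_V}+200H\eta\sqrt{\frac{2\iota}{b_V}}+\frac{9H\iota}{g_V}\le\frac{v^\star}{\Theta}+\eta.\tag{11}$$
The last step uses $\sqrt{2\iota v^\star/b_V}\le v^\star/\Theta+\Theta\iota/(2b_V)$ together with (8) and (9).

The increments $D_1,\dots,D_T$ always lie in $[0,\theta]^S$, and each is fixed before its backup block is used. By Azuma's inequality and the Laplace bound, with probability at least $1-4TSAe^{-\iota}$, all $t\le T$ satisfy
$$\Big\|\sum_{i\le t}\big(\mathsf{Backup}(D_i)-PD_i\big)\Big\|_\infty\le\theta\sqrt{\frac{2T\iota}{b_D}}+\frac{3\theta\sqrt T\iota}{g_D}\le\eta.\tag{12}$$
Indeed, by (9) the two terms are $O(\eta H\sqrt{J\iota/(MN)})$ and $O(\eta H^{3/2}J\iota/(\alpha N\sqrt M))$. By (8), each is at most $\eta/2$.

**Step 2: the MDP solved in this epoch.** Let $V_t$ and $\hat c_t$ be the iterates after $t$ inner steps. Define
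$$\tilde r=V_0-\gamma PV_0-\hat c_0=\min\{V_0-\gamma PV_0,\ r+\gamma(y-PV_0)+\eta\}.$$
By (10) and (11),
$$r-\gamma v^\star/\Theta\le\tilde r\le r+\gamma v^\star/\Theta+2\eta.\tag{13}$$
Lemma 6 gives $\|\widetilde V-V^\star\|_\infty\le3H\eta$.

**Step 3: progress within the epoch.** Let $c_t=V_t-\tilde r-\gamma PV_t$ and $W_t=V_t-\widetilde V$. Then $c_0=\hat c_0\ge0$, and (12) gives $\|\hat c_t-c_t\|_\infty\le\eta$. The Bellman equation for $\widetilde V$ gives
$$W_t(s)=\min_a(c_t+\gamma PW_t)(s,a).$$

Put $w_t=203H\eta-t\theta/12$. Then $W_0\le w_0$, and $w_t\ge73H\eta$ for $t<T$. Applying Lemma 5 inductively gives $c_t\ge0$ and $W_t\le w_t$ for all $t\le T$.

Since $c_T\ge0$, we have $W_T\ge0$. Also $w_T\le73H\eta$. Therefore
$$\|V_T-V^\star\|_\infty\le76H\eta\le200H\eta_{j+1}.$$
The second part of (10) follows from $c_T\ge0$ and (13). This completes the induction.

**Step 4: the output.** In the last epoch, $\widehat Q$ is within $\eta_J$ of $V_T-c_T=\tilde r+\gamma PV_T$. Using (13) and $v^\star\le H^2/4$,
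$$\|\widehat Q-Q^\star\|_\infty\le\eta_J+(H/4+2)\eta_J+76H\eta_J\le100H\eta_J\le\varepsilon.$$
The total failure probability is at most $J(6+4T+NT)SAe^{-\iota}\le\omega$. This proves Theorem 2. ∎

### B.3 Proofs of auxiliary lemmas

#### B.3.1 Proof of Lemma 4

We may assume $h>1$. We show that $G$ itself is private. For data $X$, let
$$\Psi_X(G)=G-\hat c+3\eta-\lambda\,\mathcal E_X(D_G).$$
This map is the identity minus a contraction, so it is a bi-Lipschitz bijection of $\mathbb R^{SA}$. Since $\Psi_X(G)=\zeta$, the density of $G$ is
$$p_\zeta(\Psi_X(G))\,|\det\nabla\Psi_X(G)|.$$
Let $X'$ differ from $X$ in one record of the pair $(s,a)$. We compare the two factors separately.

*The noise density.* Only coordinate $(s,a)$ of $\Psi$ changes. The average inside the logarithm lies in $[1/e,1]$ and changes by at most $(1-1/e)/n$. So that coordinate changes by at most $2\theta/n$, and $p_\zeta$ changes by a factor of at most $e^{\alpha/2}$.

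*The determinant.* Outside finitely many hyperplanes, $\Lambda=\nabla_GD_G$ is a $0/1$ matrix with at most one nonzero entry per row. It does not depend on the data. We have
$$B:=\nabla\Psi_X=I-\lambda\widetilde P\Lambda,$$
where each row of $\widetilde P$ is the empirical distribution reweighted by $e^{-D_G/\theta}$ and normalized.

Each record has weight at most $e/n$, and the unchanged records keep their relative weights. So the rows $\tilde p$ and $\tilde p'$ at $(s,a)$, under $X$ and $X'$, are within $e/n$ in total variation. The entries of $B^{-1}=\sum_{i\ge0}(\lambda\widetilde P\Lambda)^i$ lie in $[0,h]$. By the matrix determinant lemma, with $\mathbf e_{s,a}$ the coordinate vector,
$$\Big|\frac{\det\nabla\Psi_{X'}}{\det\nabla\Psi_X}\Big|=\big|1-\lambda(\tilde p'-\tilde p)^\top\Lambda B^{-1}\mathbf e_{s,a}\big|\le1+\frac{eh}{n}\le e^{\alpha/2}.$$
The density ratio is therefore at most $e^\alpha$ almost everywhere. ∎

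#### B.3.2 Proof of Lemma 5

The output $D$ is the fixed point of the monotone $\lambda$-contraction
$$\Phi(F)(s)=\mathrm{clip}_{[0,\theta]}\min_a\big(\hat c-3\eta+\zeta+\lambda\mathcal E(F)\big)(s,a).$$
If $h=1$, then $\lambda=0$ and $\zeta=0$, and Steps 2 and 3 hold without any concentration bound. If $h>1$, then $\|\zeta\|_\infty\le2\eta/7$ except with probability $SAe^{-\iota}$.

**Step 1: a fixed vector.** We claim that for fixed $F\in[0,\theta]^S$ and a fixed pair, with probability at least $1-2e^{-\iota}$,
$$PF-\frac{4\,\mathrm{Var}(F)}{3\theta}-\frac\eta2\le\mathcal E(F)\le PF+\eta.\tag{14}$$
Let $\xi_i=(PF-F(s_i'))/\theta\in[-1,1]$ and $v=\mathbb E\xi_i^2$. Then $\mathcal E(F)=PF-\theta\log Z$, where $Z=\frac1n\sum_ie^{\xi_i}$.

On $[-1,1]$ we have $1+x+x^2/3\le e^x\le1+x+x^2$ and $(e^x-1)^2\le3x^2$. Hence $\mathbb EZ\in[1+v/3,1+v]$, and Bernstein's inequality gives
$$|Z-\mathbb EZ|\le\sqrt{6v\iota/n}+2\iota/n\le v/3+7\iota/n.$$
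So $1-7\iota/n\le Z\le1+4v/3+7\iota/n$. Since $7\iota/n\le1/(2h)\le1/2$, taking logarithms proves (14).

**Step 2: the slack stays nonnegative.** For a state $s$ and $u\in[0,\theta]$, let $D^{s,u}$ be the fixed point of $\Phi$ with its $s$-th coordinate replaced by the constant $u$. This vector is independent of the records at $s$. By contraction, $\|D^{s,u}-D^{s,u'}\|_\infty\le|u-u'|$. By uniqueness, $D=D^{s,D(s)}$.

Apply (14) at each pair $(s,a)$ to $D^{s,u}$ for $u\in\{0,\theta/n,\dots,\theta\}$. This gives
$$\mathcal E(D)\le PD+\eta+2\theta/n\le PD+8\eta/7.$$
Since $\lambda\le\gamma$ and $D\ge0$, equation (2) yields
$$G\le(c+\eta)-3\eta+\tfrac27\eta+\lambda PD+\tfrac87\eta\le c+\gamma PD.$$
If $D(s)>0$, then $D(s)\le G(s,a)$ for all $a$, which gives the first claim at $s$. If $D(s)=0$, the claim follows from $c\ge0$.

**Step 3: the largest errors decrease.** Define
$$U=(W-w+\theta)_+\in[0,\theta]^S,\qquad f(x)=\frac{x+x^2/\theta}{12},\qquad F=f(U).$$
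On $[0,\theta]$, the function $f$ is convex, with $1/12\le f'\le1/4$ and $0\le f\le\theta/6$. We have
$$PF=f(PU)+\frac{\mathrm{Var}(U)}{12\theta},\qquad\mathrm{Var}(F)\le\frac{\mathrm{Var}(U)}{16}.$$
So (14) gives $\mathcal E(F)\ge f(PU)-\eta/2$. Since $(1-\lambda)f(PU)\le\eta/6$, it follows that $\lambda\mathcal E(F)\ge f(PU)-2\eta/3$. Therefore
$$\hat c-3\eta+\zeta+\lambda\mathcal E(F)\ge c+f(PU)-5\eta.\tag{15}$$

Suppose $U(s)>0$. For every action, the equation for $W$ and the bound $\theta\le H\eta$ give
$$U(s)\le c+\gamma PU-\frac{w-\theta}{H}\le c+PU-60\eta.$$
By convexity and $c\ge0$,
$$f(PU)\ge F(s)+f'(U(s))(60\eta-c)\ge F(s)+5\eta-c.$$
With (15), this shows $\Phi(F)(s)\ge F(s)$. The same inequality is trivial where $U(s)=0$.

Monotonicity now gives $D\ge F\ge U/12$. Hence
$$W-D\le w-\theta+\tfrac{11}{12}U\le w-\theta/12.$$
When $h>1$, the failure probabilities sum to at most $SA(2n+5)e^{-\iota}\le SANe^{-\iota}$. ∎

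#### B.3.3 Proof of Lemma 6

This is a form of the total-variance bound of Azar et al. (2013). Let $\phi_\pm(x)=x\pm x^2/\Theta$. Both functions are increasing on $[0,H]$. With $u=PV^\star$,
$$P\phi_\pm(V^\star)=\phi_\pm(u)\pm v^\star/\Theta,\qquad(Q^\star)^2=(r+\gamma u)^2\le H+\gamma u^2,$$
where the inequality is Jensen's. Consequently,
$$\tilde r+\gamma P\phi_-(V^\star)\le\phi_-(Q^\star)+H/\Theta+b,$$
$$\tilde r+\gamma P\phi_+(V^\star)\ge\phi_+(Q^\star)-H/\Theta-b.$$
Maximize over actions and iterate the Bellman operator for $\tilde r$. This gives
$$\phi_+(V^\star)-H(H/\Theta+b)\le\widetilde V\le\phi_-(V^\star)+H(H/\Theta+b).$$
The claim follows from $\phi_-(V^\star)\le V^\star\le\phi_+(V^\star)$. ∎

## C Proofs of the Propositions

### C.1 Proof of Proposition 1

We use the unary encoding of Wang et al. (2017). Let $p=1/(1+e^\alpha)$. For each record $x$, the agent sends independent bits $(b_{s'})_{s'}$, where $b_x$ has mean $1/2$ and every other bit has mean $p$. Likelihood ratios are at most $(1-p)/p=e^\alpha$, so the protocol is private.

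For fixed $V\in[0,H]^S$, the statistic
$$\sum_{s'}V(s')\,\frac{b_{s'}-p}{1/2-p}$$
is unbiased for $PV(s,a)$. Its variance is $O(H^2(1+Se^{-\alpha}))$ when $\alpha\ge1$. By the median of means, $\tilde O((1+Se^{-\alpha})H^4/\varepsilon^2)$ agents suffice to estimate all entries of $PV$ within $\varepsilon/(2H)$ with high probability.

After receiving the messages, the server runs $\lceil H\log(2H/\varepsilon)\rceil$ steps of value iteration, clipped to $[0,H]$. It uses a new group of agents for each step. The final error is at most $\varepsilon/2+H\cdot\varepsilon/(2H)=\varepsilon$. ∎

### C.2 Proof of Proposition 2

We use the standard instance of Azar et al. (2013) and a Fisher information bound of the kind used by Cai et al. (2024).

At state 1, action 1 earns reward 1. It moves to a sink with probability $p\in[\frac1{2H},\frac1H]$ and otherwise stays in place. All other actions lead to the sink with no reward. Then $Q^\star(1,1)=1/(1-\gamma+\gamma p)$, whose derivative in $p$ has magnitude at least $H^2/8$.

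Give agent $m$ its own parameter $p_m$. By (6), the score of the transcript in $p_m$ is
$$u_m=\partial_{p_m}\log\mathbb E_{p_m}w_m(\pi;X_m).$$
We use three facts about it.

- The derivative of $\mathbb E_{p_m}w_m$ is a sum of $N$ differences, one per record. By privacy, each is at most $(e^\alpha-1)\mathbb E_{p_m}w_m$ in magnitude. Hence $|u_m|\le2\alpha N$.
- The score $u_m$ is the conditional expectation of the score of $X_m$. Hence $\mathbb Eu_m^2\le N/(p(1-p))\le4HN$.
- Differentiating the total probability in $p_m$ and $p_{m'}$ gives $\mathbb Eu_mu_{m'}=0$ for $m\ne m'$.

The Fisher information about the common parameter $p$ is therefore at most $I=4M\min\{HN,\alpha^2N^2\}$.

Take two values of $p$ at distance $17\varepsilon/H^2\le1/(2H)$. Their optimal Q-functions differ by more than $2\varepsilon$, so accuracy forces the two transcript laws to satisfy
$$0.8\le\mathrm{TV}\le\rho\le\frac12\cdot\frac{17\varepsilon}{H^2}\sqrt I.$$
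Rearranging gives $M\min\{HN,\alpha^2N^2\}\ge H^4/(500\varepsilon^2)$. ∎
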